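# Iterative Softmax at a Randomly Reversed Critical Temperature: Schramm–Loewner Evolution, Cardy's Formula and the Onset of Intermittency

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum entropy equilibrium $\overline{\mathbf w}$ of iterative softmax (ISM) on $N\ge3$ units is marginal at two temperatures, $1/N$ and $-1/N$. We ask how ISM breaks symmetry when each step independently uses the first with probability $p\in(0,1)$ and the second otherwise. As the initial state tends to $\overline{\mathbf w}$, the normalized weights converge, after a time change, to the force points of a Schramm–Loewner evolution with $\kappa=6p/(1-p)$. If the normalized weights are initially distinct, the limit process splits the units into two groups, and we determine which group sizes occur. For $p\le1/2$, for $p\ge3/5$, and for all $p$ when $N\le12$, the law of the final split of ISM itself converges to that of the limit process. For $p=1/2$ this law is given by Cardy's crossing formula from critical percolation. We also find the exact onset of intermittency, $p_*(N)=2N^2/(2N^2+3(N-2)^2)$. Below it, ISM converges to $\overline{\mathbf w}$ almost surely from every state. At or above it, from every state with distinct coordinates, ISM alternates forever between quiet phases and bursts with positive probability.

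## 1 Introduction

Self-organizing neural networks (SONN) for assignment problems renormalize their weights by softmax. Kwok and Smith (2005) found that near a particular temperature such networks search intermittently among good solutions. Tiňo (2007) studied the renormalization step as a dynamical system, iterative softmax (ISM). He showed that its equilibria have at most two distinct coordinates and that the maximum entropy equilibrium $\overline{\mathbf w}$ changes stability at $T=1/N$. He also noted, in a footnote, that $\overline{\mathbf w}$ is an equilibrium at negative temperatures.

Later work describes the bifurcations of ISM (Tiňo, 2009) and the equilibria of related softmax systems (Külske and Meißner, 2020; Schimmenti and Ciarchi, 2026; Wang, 2026). Negative temperatures correspond to antiferromagnetic Potts recursions, whose period-two points were studied by Galanis, Štefankovič and Vigoda (2015). In this work the temperature stays fixed during the iteration.

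A positive temperature preserves the ranking of the units and a negative one reverses it. At $T=\pm1/N$ the linearization of ISM at $\overline{\mathbf w}$ is plus or minus the identity on the simplex. If the sign is chosen at random, the linear terms therefore decide nothing. Which units end up together, and can the reversals alone make ISM intermittent?

We answer these questions through the Schramm–Loewner evolution (SLE) of Schramm (2000). The link arises because a softmax step is undone, up to affine maps, by a logarithm, which maps the upper half-plane conformally into itself. Discrete approximations to SLE have been built by composing slit maps driven by a random walk (Bauer, 2003; Sato and Katori, 2010). There the maps and the value of $\kappa$ are chosen for the purpose, whereas here they are dictated by softmax. To our knowledge, neither this connection nor ISM with random reversals has been studied before.

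Random parameters near a bifurcation are a known source of on-off intermittency (Platt, Spiegel and Tresser, 1993). The usual mechanism is a multiplier of fluctuating modulus. Here the modulus is always one, and the threshold comes from the nonlinear terms. Our tools are perturbed test functions (Kushner, 1984) and drift arguments in the manner of Lamperti (1960).

Section 2 defines the system. The scaling limit is derived in section 3 and analyzed in section 4. Section 5 transfers the results to ISM over an infinite time horizon, section 6 locates the onset of intermittency, and section 7 concludes.

## 2 Iterative softmax with temperature reversals

Fix $N\ge3$ and $p\in(0,1)$. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent signs with $P(\varepsilon_t=1)=p$. On the simplex of probability vectors we study

$$w_i(t+1)=\frac{\exp(w_i(t)/T_{t+1})}{\sum_j\exp(w_j(t)/T_{t+1})},\qquad T_t=\frac{\varepsilon_t}{N},\tag{1}$$

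started from a given $\mathbf w(0)\ne\overline{\mathbf w}=(N^{-1},\dots,N^{-1})$. Angle brackets denote averages over the units, and $\Delta U_t=U_{t+1}-U_t$. Unless stated otherwise, positive constants $c,C$ and implied constants depend only on $N$, $p$ and any test function in use.

With $y_i=Nw_i-1$, equation (1) reads

$$1+y_i(t+1)=e^{\varepsilon_{t+1}y_i(t)}/Z_t,\qquad Z_t=\langle e^{\varepsilon_{t+1}y(t)}\rangle.\tag{2}$$

Label the units so that $w_i(0)$ is monotone in $i$. Then $w_i(t)$ is monotone for all $t$, and $\sigma_t=\operatorname{sign}(w_N(t)-w_1(t))$ satisfies $\sigma_{t+1}=\varepsilon_{t+1}\sigma_t$. Define the *amplitude* $d$, the *profile* $\mathbf x$ and its logits by

$$d=\frac N2|w_N-w_1|\le\frac N2,\qquad x_i=\frac{2w_i-w_1-w_N}{w_N-w_1},\qquad\lambda_i=\ln\frac{1+x_i}{1-x_i}.$$

The profile lies in $\mathcal X=\{-1=x_1\le\dots\le x_N=1\}$. Put $\mu=\langle x\rangle$ and $q=1-\langle x^2\rangle$. Then $y_i=\sigma d(x_i-\mu)$.

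For $1\le k\le N-1$, let $\mathbf e_k$ be the profile with $k$ coordinates equal to $-1$ and the rest equal to $1$. Its mean is $\mu_k=1-2k/N$. Reversing the labels exchanges $k$ and $N-k$, and we use this symmetry freely.

We say that a trajectory

- *splits at $k$* if $\mathbf x(t)\to\mathbf e_k$;
- *freezes* if $d_t\to0$, that is, if $\mathbf w(t)\to\overline{\mathbf w}$;
- is *intermittent* if $\liminf d_t=0<\limsup d_t$.

Let $a=\sigma_{t+1}d_t$ and $S(z)=\sinh(z)/z$. By (2), $1+y_i(t+1)=e^{ax_i}/\langle e^{ax}\rangle$, so

$$\Delta\ln d=\ln S(a)-\ln\langle e^{ax}\rangle,\qquad x_i(t+1)=\frac{e^{ax_i}-\cosh a}{\sinh a}.\tag{3}$$

For finite $\lambda_i$ this gives

$$\Delta\lambda_i=-a+\ln S\Big(\frac{a(1+x_i)}2\Big)-\ln S\Big(\frac{a(1-x_i)}2\Big)=-a+\frac{a^2x_i}6+O(a^4).\tag{4}$$

All these increments are smooth in $(a,\mathbf x)$ and vanish at $a=0$. In particular $|\Delta\ln d_t|\le Cd_t$, so $cd_t\le d_{t+1}\le Cd_t$. Since $\langle y\rangle=0$ and $e^z\ge1+z+cz^2$ for $|z|\le N$, we also have

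$$\ln Z_t\ge c\,d_t^2.\tag{5}$$

**Lemma 2.1** *For every $\delta>0$ there is an $n$ such that $n$ consecutive negative signs bring every state to amplitude at most $\delta$. Hence, almost surely, a trajectory either freezes or is intermittent.*

Proof: Let $\varepsilon_{t+2}=-1$. Two steps send each coordinate $y$ to $e^{1-v}/Z_{t+1}-1$, where $v=e^{\varepsilon_{t+1}y}/Z_t$. The derivative of this scalar map has modulus $ve^{1-v}/Z_{t+1}\le1/Z_{t+1}$. By (5), $d_{t+2}\le d_t\exp(-cd_t^2)$, which proves the first claim. Arbitrarily long negative runs occur almost surely, so $\liminf d_t=0$. *Q.E.D.*

## 3 Scaling limit of the profile

Set

$$\kappa=\frac{6p}{1-p},\qquad\nu=\frac{\kappa-6}2,\qquad\chi=\frac\nu6>-\frac12,\qquad s_t=\frac16\sum_{n<t}d_n^2.$$

We use $s_t$ as the clock. The limit will be the diffusion $\mathbf X$ on $\mathcal X$ whose finite logits satisfy

$$d\lambda_i=(x_i+\nu\mu)\,ds-\sqrt\kappa\,dB,\qquad x_i=\tanh(\lambda_i/2).\tag{6}$$

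One Brownian motion $B$ drives all units, and infinite logits stay infinite. In the variables $x_i$ the coefficients are polynomial, so the equation is well posed. Its generator is

$$\mathcal L=\frac\kappa2D^2+H+\nu\mu D,\qquad D=\frac12\sum_i(1-x_i^2)\partial_i,\qquad H=\frac12\sum_ix_i(1-x_i^2)\partial_i.$$

Strip $\mathrm{SLE}_\kappa(\rho_1,\dots,\rho_N)$ is the Loewner evolution in $\{0<\operatorname{Im}z<\pi\}$ whose driving function $W$ and force points $V_j$ satisfy

$$dW=\sqrt\kappa\,dB+\sum_j\frac{\rho_j}2\coth\frac{W-V_j}2\,ds,\qquad dV_j=\coth\frac{V_j-W}2\,ds$$

(Zhan, 2008, eq. (2.4)). Substituting $V_j=W+\lambda_j+\pi\sqrt{-1}$ shows that **(6) is the motion of the force points of this process with $\rho_j=(\kappa-6)/N$**, seen from $W$. The weights sum to $\kappa-6$, which is the conformally invariant normalization of Schramm and Wilson (2005). For $p=1/2$ they vanish, leaving dipolar $\mathrm{SLE}_6$ (Bauer, Bernard and Houdayer, 2005).

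The signs $\sigma_t$ are correlated. However,

$$\xi_{t+1}=(1+\chi)\sigma_{t+1}-\chi\sigma_t$$

is a bounded martingale difference, because $(1+\chi)(2p-1)=\chi$. Define

$$b(\mathbf x)=-2+\frac\kappa2\mu^2+\frac{\kappa+6}4q.\tag{7}$$

**Lemma 3.1** *Let $U,m,G,\Gamma$ be given by a row of the table, where $f$ is smooth and $\lambda_i$ is finite.*

| $U$ | $m$ | $G$ | $\Gamma$ |
|---|---|---|---|
| $\lambda_i$ | $0$ | $-1$ | $x_i+\nu\mu$ |
| $f(\mathbf x)$ | $0$ | $-Df$ | $\mathcal Lf$ |
| $\ln d$ | $0$ | $-\mu$ | $b$ |
| $d^m$ | $\pm1$ | $-m\mu$ | $mb+\kappa\mu^2/2$ |

*Then $\widehat U=U+\chi\sigma d^{m+1}G$ satisfies, with a deterministic error bound,*

$$\Delta\widehat U_t=d_t^{m+1}G(\mathbf x(t))\,\xi_{t+1}+d_t^m\big[\Gamma(\mathbf x(t))+O(d_t)\big]\Delta s_t.\tag{8}$$

Proof: By (3) and (4), $\Delta U=d^m(aG+a^2G_2+O(d^3))$. With $v=1-q-\mu^2$, the values of $G_2$ in the four rows are

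$$\frac{x_i}6,\qquad\frac{D^2f}2+\frac{Hf}6,\qquad\frac16-\frac v2,\qquad m\Big(\frac16-\frac v2\Big)+\frac{\mu^2}2.$$

The increment of the correction term is

$$\chi(\sigma_{t+1}-\sigma_t)d^{m+1}G+\chi\sigma_{t+1}\Delta(d^{m+1}G),$$

and $\Delta(d^{m+1}G)=-a\,d^{m+1}(DG+(m+1)\mu G)+O(d^{m+3})$. Since $\sigma_{t+1}a=d$, we obtain (8) with

$$\Gamma=6G_2-\nu\big(DG+(m+1)\mu G\big).$$

The last column follows from $D\mu=q/2$ and $3+\nu=\kappa/2$. *Q.E.D.*

We call the coefficient of $\Delta s_t$ in (8) the *drift* of $U$. The partial sums of the first term form its *martingale part*.

**Lemma 3.2** *Let $M_t=\sum_{n<t}\zeta_n\xi_{n+1}$, with $\zeta_n$ adapted and $|\zeta_n|\le Cd_n$. For all $\eta,L>0$,*

$$P\big(|M_t|\le L+\eta s_t\text{ for all }t\big)\ge1-2e^{-c\eta L}.\tag{9}$$

*Moreover, $s_t\to\infty$ almost surely.*

Proof: By Hoeffding's lemma, $\exp(\pm\alpha M_t-C\alpha^2s_t)$ are supermartingales. Take $\alpha=\eta/C$ and apply the maximal inequality. If $s_t$ stayed bounded, (8) and (9) would keep $\ln d_t$ bounded below. Then $\sum d_t^2=\infty$, a contradiction. *Q.E.D.*

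**Theorem 3.3** *Let $\tau(s)=\min\{t:s_t>s\}$. Consider initial states with $d_0\to0$ and $\mathbf x(0)\to\mathbf x^0\in\mathcal X$. Then $\mathbf x(\tau(\cdot))$ converges in law, in the Skorokhod topology, to $\mathbf X$ started at $\mathbf x^0$. For each fixed $s$, $\max_{t\le\tau(s)}d_t\to0$ in probability.*

Proof: By (8) and (9), $\ln(d_t/d_0)\le C+L+Cs_t$ for all $t$, with probability at least $1-2e^{-cL}$. Since $s_{\tau(s)}\le s+C$, the last claim follows.

For smooth $f$, summing (8) gives

$$f(\mathbf x(\tau(s)))-f(\mathbf x(0))-\int_0^s\mathcal Lf(\mathbf x(\tau(r)))\,dr=M_{\tau(s)}+O\Big((1+s)\max_{t\le\tau(s)}d_t\Big).$$

Here $M_{\tau(s)}$ is a square-integrable martingale in $s$. The error tends to zero in $L^1$, uniformly on bounded intervals. On a compact state space these facts imply tightness, and every limit solves the martingale problem for $\mathcal L$ (Ethier and Kurtz, 1986, Theorems 3.9.4 and 4.8.10). That problem is well posed. *Q.E.D.*

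The theorem concerns the force points. We make no claim about convergence of curves.

## 4 Splitting of the limit process

Near $\mathbf e_k$, the finite logits in the two groups have drifts close to $-1+\nu\mu_k$ and $1+\nu\mu_k$. Call $k$ *admissible* if these drifts point outwards:

$$(k=1\text{ or }\nu\mu_k<1)\quad\text{and}\quad(k=N-1\text{ or }\nu\mu_k>-1).$$

Equivalently,

$$|\kappa-6|\,\Big|\frac kN-\frac12\Big|<1,\qquad\text{or}\qquad\kappa\ge6\text{ and }k\in\{1,N-1\}.\tag{10}$$

Related boundary-hitting criteria for SLE are known (Dubédat, 2005; Zhan, 2008). We prove directly the form that we need.

**Theorem 4.1** *Let $\mathbf x^0$ have distinct coordinates. Almost surely $\mathbf X_s\to\mathbf e_K$ for a random index $K$. The probability $\pi_k=P(K=k)$ is positive if and only if $k$ is admissible.*

Proof: By (6), a finite gap $\lambda_{i+1}-\lambda_i$ increases at rate $x_{i+1}-x_i$.

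*Step 1. If $k$ is admissible, then $\pi_k>0$ and $|\lambda_k|,|\lambda_{k+1}|\to\infty$ almost surely.*

Choose $R,\eta>0$ such that the finite ones among $-\lambda_k$ and $\lambda_{k+1}$ have drift at least $2\eta$ whenever both are at least $R$. If both start at $R+1$ or above, then $\mathbf X\to\mathbf e_k$ on the event $\{\sqrt\kappa|B_s|<1+\eta s\text{ for all }s\}$. This event has positive probability.

Now suppose that $|\lambda_{k+1}|\le L$ and that the gap $\lambda_{k+1}-\lambda_k$ is at least its initial value. The drift is bounded. By Girsanov's theorem, with probability bounded below, $\lambda_{k+1}$ stays in $[-1,1]$ during $[1,A]$ and lies in $[R+1,R+2]$ at time $A+1$. For a large fixed $A$ the gap then exceeds $2R+3$, so $\lambda_k\le-R-1$.

Thus $P(\mathbf X\to\mathbf e_k)$ is bounded below over all such states. The same argument applies when $|\lambda_k|\le L$. At least one of the two logits is finite, so $\pi_k>0$. If one of them returned to $[-L,L]$ at arbitrarily large times, Lévy's zero-one law would force $\mathbf X\to\mathbf e_k$, which is incompatible with those returns.

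*Step 2. A finite logit $\lambda$ almost surely does not tend to $+\infty$ on an event where its drift is eventually at most $C_1e^{-\lambda}+\phi(s)$, with $\phi\ge0$ integrable.*

By Itô's formula, $\lambda-(4C_1/\kappa)e^{-\lambda}$ has drift at most $2\phi$ once $\lambda$ and $s$ are large. Its continuous martingale part would have to tend to $+\infty$, which has probability zero.

*Step 3. The case $\nu<0$.*

Since $|\nu|<3$ and $|\mu_{\lfloor N/2\rfloor}|\le1/3$, the admissible indices form a nonempty interval $[j,N-j]$. By Step 1, each of $\lambda_j,\dots,\lambda_{N-j+1}$ tends to $+\infty$ or $-\infty$. The ordering of the coordinates gives

$$\mu\ge\mu_{i-1}-(1-x_i)\qquad(2\le i\le N).\tag{11}$$

If $j\ge2$, then $1+\nu\mu_{j-1}\le0$. So the drift of $\lambda_j$ is at most $|\nu|(1-x_j)\le6e^{-\lambda_j}$, and $\lambda_j\to-\infty$ by Step 2. By symmetry $\lambda_{N-j+1}\to+\infty$. Hence $K$ exists and is admissible.

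*Step 4. The case $\nu\ge0$.*

For $2\le i\le(N+1)/2$, inequality (11) bounds the drift of $\lambda_i$ below by $x_i-\nu(1-x_i)$. This exceeds $1/2$ for large $\lambda_i$. So from $|\lambda_i|\le L$ the probability that $\lambda_i\to+\infty$ is bounded below. As in Step 1, $|\lambda_i|\to\infty$ almost surely. The other indices are symmetric, so $K$ exists.

Let $k$ be inadmissible. By symmetry assume $k\le N-2$ and $\nu\mu_k\le-1$. On $\{K=k\}$ we have $\lambda_k/s\to-1+\nu\mu_k<0$, so $1+x_k$ is integrable. Since $\mu\le\mu_k+1+x_k$, the drift of $\lambda_{k+1}$ is at most $\nu(1+x_k)$. Step 2 gives $\pi_k=0$. *Q.E.D.*

Every split is admissible for $2/5\le p\le4/7$, the range $4\le\kappa\le8$. As $p\to0$, condition (10) tends to $N/3<k<2N/3$, a range familiar from period doubling with permutation symmetry (Aronson, Golubitsky and Krupa, 1991).

**Corollary 4.2** *Let $\mathbf x^0$ have distinct coordinates and put $r_i=(1+x_i^0)/2$. If $p=1/2$, or if $N=3$ and $p$ is arbitrary, then*

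$$\pi_k=\frac{\Gamma(2/3)}{\Gamma(1/3)^2}\int_{r_k}^{r_{k+1}}\frac{dr}{(r(1-r))^{2/3}},\tag{12}$$

*where $\Gamma(\cdot)$ is Euler's gamma function.*

Proof: In both cases each finite logit solves $d\lambda=(\kappa/6)\tanh(\lambda/2)\,ds-\sqrt\kappa\,dB$. For $N=3$ this uses $\mu=x_2/3$. The scale density is $\cosh^{-2/3}(\lambda/2)$. In the variable $r=(1+x)/2$, the probability that $\lambda_i\to+\infty$ is therefore the normalized integral in (12) taken over $[0,r_i]$. Subtract these probabilities for $i=k+1$ and $i=k$. *Q.E.D.*

The integral over $[0,r]$ is the crossing formula of Cardy (1992), and the computation is the standard one for $\mathrm{SLE}_6$ (Lawler, Schramm and Werner, 2001).

## 5 Final splits of iterative softmax

Theorem 3.3 covers bounded intervals of the clock $s$, during which the amplitude stays small. Later, ISM may burst far from $\overline{\mathbf w}$, where the diffusion approximation fails. This section controls the whole trajectory.

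By (7), $b(\mathbf e_k)=\kappa\mu_k^2/2-2$. Call $k$ *active* if $\kappa\mu_k^2\ge4$, and *quiet* otherwise.

**Lemma 5.1** *Let $k$ be admissible and quiet. As $(d_0,\mathbf x(0))\to(0,\mathbf e_k)$, the probability that ISM freezes and splits at $k$ tends to one.*

Proof: Consider the finite ones among $\ln d$, $\lambda_k$ and $-\lambda_{k+1}$. By Lemma 3.1 there are $R,\eta>0$ such that all their drifts are at most $-2\eta$ while all of them are at most $-R$. Suppose their martingale parts obey the bound in (9). Up to and including the exit time from this region, each of them satisfies

$$U_t\le U_0+C+L-\eta s_t.$$

If all start below $-R-C-L$, there is no exit and all tend to $-\infty$. Now take $L$ large. *Q.E.D.*

If $k$ is admissible and active and $2\le k\le N-2$, then $(\kappa-6)^2\mu_k^2<4\le\kappa\mu_k^2$. This forces

$$4<\kappa<9,\qquad|\mu_k|>2/3,\qquad N\ge13.\tag{13}$$

Every admissible active index therefore has $|\mu_k|\ge1/3$. By symmetry take $k>N/2$, so that $\theta=(N-k)/k\le1/2$.

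Call $\{1,\dots,k\}$ the *majority* and $\{k+1,\dots,N\}$ the *minority*. For either group, let $u$ be the midpoint and $g$ the length of the range of its values $y_i$. Put $h=g/d$. The next lemma holds at all amplitudes.

**Lemma 5.2** *Let $k>N/2$ be admissible and active. Consider either*

1. *the majority, with $\psi(u)=\max(-\theta,\min(\theta,u))$; or*
2. *the minority, with $\psi(u)=u$, assuming $p\le1/2$.*

*There are $h_*,\eta>0$ such that whenever $0<h_t\le h_*$,*

$$\Delta\big(\ln g+\chi\psi(u)\big)_t\le\sigma_t\psi(u_t)\,\xi_{t+1}-5\eta\,\Delta s_t.\tag{14}$$

Proof: Primes denote values at time $t+1$, and $\varepsilon=\varepsilon_{t+1}$. Note that $\sigma_t\xi_{t+1}=(1+\chi)\varepsilon-\chi$. By (2),

$$1+u'=\frac{e^{\varepsilon u}\cosh(g/2)}Z,\qquad g'=2(1+u')\tanh\frac g2\le(1+u')g.\tag{15}$$

In case 2 we have $\chi\le0$. Since $u'\ge\ln(1+u')$, the left side of (14) is at most

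$$(1+\chi)\ln(1+u')-\chi u=\sigma_tu\,\xi_{t+1}+(1+\chi)\big(\ln\cosh(g/2)-\ln Z\big).$$

The claim follows from (5) and $\ln\cosh(g/2)\le h^2d^2/8$.

In case 1, put $z=\varepsilon u$ and let $\bar z$ be the mean of $\varepsilon y_i$ over the majority. The mean over the minority is $-\bar z/\theta$. Jensen's inequality in each group gives

$$Z\ge Y(\bar z),\qquad Y(z)=\frac{e^z+\theta e^{-z/\theta}}{1+\theta}.$$

The derivative of $Y$ vanishes at zero, $|z|,|\bar z|\le2d$, and $|z-\bar z|\le g$. Hence $Y(\bar z)=Y(z)+O(hd^2)$, and (15) yields

$$u'\le\Phi(z)+Chd^2,\qquad\Phi(z)=\frac{1+\theta}{1+\theta e^{-z(1+1/\theta)}}-1.\tag{16}$$

The function $\Phi$ is increasing and less than $\theta$. We claim that $\Phi(z)\le z$ for $z\ge-\theta$. This is clear for $z\ge\theta$. For $z=-\theta v$ with $-1<v\le1$, it is equivalent to

$$(1+\theta)v+\ln(1-\theta v)-\ln(1+v)\ge0.$$

The left side vanishes at $v=0$. Its derivative is

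$$\frac{v(1+\theta)(1-\theta-\theta v)}{(1+v)(1-\theta v)},$$

which has the sign of $v$ on $(-1,1)$ because $\theta\le1/2$. This proves the claim.

It follows that $\psi(\Phi(z))\le\psi(z)$ for every $z$. So (16) gives

$$\psi(u')\le\varepsilon\psi(u)+Chd^2,\qquad u'\le\psi(u')+Chd^2.$$

Moreover $|u'|=d'(1+\mu'-h'/2)\ge cd$ for small $h$, since $1+\mu'\ge2/N$ and $h'\le Ch$. Hence $\ln(1+u')\le u'-cd^2$. By (15), the left side of (14) is at most

$$(1+\chi)\psi(u')-\chi\psi(u)-cd^2+Chd^2\le\sigma_t\psi(u)\,\xi_{t+1}-cd^2+C'hd^2.$$

Choose $h_*$ small. *Q.E.D.*

**Lemma 5.3** *Let $k$ be admissible and active. Let $\mathbf x(0)\to\mathbf e_k$ through profiles with distinct coordinates. Uniformly in $d_0$ and $\sigma_0$, the probability that ISM is intermittent tends to one. If $p\le1/2$ or $k\in\{1,N-1\}$, so does the probability that it splits at $k$.*

Proof: Take $k>N/2$. We follow the majority, and also the minority if $p\le1/2$ and $k\le N-2$.

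For the majority, $h=1+x_k$ and $\mu\le\mu_k+h$. For small $h$ this gives

$$\kappa\mu^2/2\ge2-\kappa h,\qquad b\ge-\kappa h.\tag{17}$$

Decrease $h_*$ and choose $\delta>0$ so that the drift of $\ln d$ is at least $-\eta$ when $h\le h_*$ and $d\le\delta$.

Work on the event that the martingale parts in (14), and the martingale part $M$ of $\ln d$, obey the bound in (9). Suppose each group we follow has $h_n\le h_*$ for $n<t$. Then (14) gives

$$\ln g_t\le\ln g_0+C+L-4\eta s_t.$$

Let $n\le t$ be the last time with $d_n>\delta$, or $n=0$ if there is none. In either case $\ln d_n\ge\ln d_0-C$. Summing (8) from $n$ to $t$, and absorbing the first step in $C$, gives

$$\ln d_t\ge\ln d_0-C+M_t-M_n-\eta s_t\ge\ln d_0-C-2L-3\eta s_t.$$

Therefore $\ln h_t\le\ln h_0+C+3L-\eta s_t$. If $h_0$ is small enough in terms of $L$, induction gives

$$h_t\le h_*e^{-\eta s_t}\quad\text{for all }t.\tag{18}$$

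This proves the claim about splitting, since a minority of one unit has no width.

Now suppose that (18) holds and $d_t\to0$. By Lemma 3.1 and (17), the drift of $U=\ln d+Ad$ is at least

$$-\kappa h-Cd+Ad(2-2\kappa h-Cd).$$

For $A=C$ this is eventually at least $-\kappa h_t$, and $\sum h_t\Delta s_t<\infty$ by (18). Since $U_t\to-\infty$, its martingale part tends to $-\infty$. For a martingale with bounded increments this has probability zero. By Lemma 2.1, the trajectory is almost surely intermittent on our event. Take $L$ large. *Q.E.D.*

**Theorem 5.4** *Let $\mathbf x^0$ have distinct coordinates, and consider initial states with $d_0\to0$ and $\mathbf x(0)\to\mathbf x^0$.*

1. *For every $p\in(0,1)$,*
$$P(\text{ISM is intermittent})\to\sum_{k\ \mathrm{active}}\pi_k.$$
2. *If $p\le1/2$, or $p\ge3/5$, or $N\le12$, then for every $k$,*
$$P(\text{ISM splits at }k)\to\pi_k.$$

Proof: Fix $\epsilon>0$. For each admissible $k$, choose a relatively open neighborhood $\mathcal U_k$ of $\mathbf e_k$ on which the probabilities in Lemma 5.1 or 5.3 exceed $1-\epsilon$ at all sufficiently small amplitudes. Take these neighborhoods disjoint.

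By Theorem 4.1 there is an $s$ with $P(\mathbf X_s\in\mathcal U_k)\ge\pi_k-\epsilon$ for all these $k$. Apply Theorem 3.3, and then the strong Markov property at $\tau(s)$. Letting $\epsilon\to0$ gives

$$\liminf P(\text{intermittent})\ge\sum_{k\ \mathrm{active}}\pi_k,\qquad\liminf P(\text{freezes})\ge\sum_{k\ \mathrm{quiet}}\pi_k.$$

The events are disjoint and the bounds sum to one. This proves part 1.

Under the assumptions of part 2, (13) shows that the splitting conclusion of Lemma 5.3 holds for every admissible active $k$. Hence $\liminf P(\text{splits at }k)\ge\pi_k$ for all $k$. Again the events are disjoint and the bounds sum to one. *Q.E.D.*

For example, take $p=1/2$ and equally spaced initial weights tending to $\overline{\mathbf w}$. For $N=4$, formula (12) gives limiting probabilities of about $0.419$, $0.163$ and $0.419$ for the three splits. For $N=11$, only $k=1$ and $k=10$ are active, and the limiting probability of intermittency is about $0.535$.

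## 6 Critical probability for intermittency

An active index exists exactly when $\kappa(1-2/N)^2\ge4$, that is, when

$$p\ge p_*(N)=\frac{2N^2}{2N^2+3(N-2)^2}.$$

This threshold turns out to govern ISM started anywhere in the simplex. We use the following fact twice: if two real random variables have the same law and an integrable difference, that difference has mean zero. It follows by truncation.

**Theorem 6.1**

1. *If $p<p_*(N)$, then $\mathbf w(t)\to\overline{\mathbf w}$ almost surely from every initial state.*
2. *If $p\ge p_*(N)$, then from every initial state with distinct coordinates, ISM is intermittent with positive probability.*

Proof:

1\. We first show that $Eb(\mathbf X)<0$ for every stationary solution of (6). Profiles with ties are allowed here.

The sets of coordinates equal to $-1$ and to $1$ do not change in time, so we may condition on them. Two different finite logits would have a strictly increasing gap, contrary to stationarity. Thus the remaining coordinates, a fraction $\gamma<1$ of the units, share one value $z=\tanh(\lambda/2)$.

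If $\gamma=0$, the profile is some $\mathbf e_k$, and $b<0$ because every $k$ is quiet. If $\gamma>0$, the mean drifts of $\lambda$ and of $2\ln\cosh(\lambda/2)$ vanish. With $J=E(1-z^2)>0$, this says

$$E(z+\nu\mu)=0,\qquad E\big[z(z+\nu\mu)\big]+\frac\kappa4J=0.$$

Since $\mu-\gamma z$ is constant, we obtain $\kappa J/4=-(1+\nu\gamma)\operatorname{Var}z$. Hence $\nu\gamma<-1$ and $\kappa<4$. Using $\operatorname{Var}z\le1-J$,

$$\frac\kappa4J\le\frac{4-\kappa}2(1-J),\qquad\text{so}\qquad J\le\frac{8-2\kappa}{8-\kappa}.$$

Finally, $\mu^2\le1-q$ and $Eq\le J$, so (7) gives

$$Eb\le-\frac{4-\kappa}2+\frac{6-\kappa}4J\le\frac{4-\kappa}2\Big(\frac{6-\kappa}{8-\kappa}-1\Big)<0.$$

It follows that some smooth $f$ satisfies $\max_{\mathcal X}(b+\mathcal Lf)<0$. Otherwise, the Hahn–Banach theorem would separate the affine space $\{b+\mathcal Lf\}$ from the strictly negative continuous functions. This would give a probability measure with $\int\mathcal Lf=0$ for all smooth $f$ and $\int b\ge0$. By Echeverría's theorem, a probability measure annihilating all $\mathcal Lf$ is stationary (Ethier and Kurtz, 1986, Theorem 4.9.17). This contradicts $Eb<0$.

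Thus $\ln d+f(\mathbf x)$ has drift bounded above by a negative constant at small amplitudes, uniformly in the profile. The argument of Lemma 5.1 gives a $\delta>0$ such that ISM freezes with probability at least $1/2$ whenever $d_0\le\delta$. By Lemma 2.1, the probability of freezing is then bounded below over all states. Lévy's zero-one law makes it one.

2\. The index $N-1$ is active. It is admissible because $\kappa>4$. Label the units so that $\sigma_0=1$, and follow the sequence of all positive signs. Then $a=d_t$, and (4) gives

$$\Delta\lambda_{N-1}\le-d_t+\ln S(d_t)=\ln\frac{1-e^{-2d_t}}{2d_t}\le-cd_t.$$

Also $\sum d_t=\infty$, since otherwise $\ln d_t$ would converge. Hence $\mathbf x(t)\to\mathbf e_{N-1}$ along this sequence. Every finite initial run of positive signs has positive probability, so Lemma 5.3 completes the proof. *Q.E.D.*

The threshold decreases from $6/7$ at $N=3$ towards $2/5$. So no intermittency is possible for $p\le2/5$, whatever the dimension. With a fair coin it is possible exactly when $N\ge11$.

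On trajectories that split, the bursts occupy a vanishing fraction of time.

**Proposition 6.2** *On the event that ISM splits, $t^{-1}\sum_{n<t}d_n\to0$ almost surely.*

Proof: The chain (1) is Feller on a compact space. So almost surely every limit point of its empirical measures is invariant, by the law of large numbers for bounded martingale differences. If ISM splits at $k$, these limits are carried by the invariant segment

$$\{w_1=\dots=w_k,\ w_{k+1}=\dots=w_N\}.$$

It suffices to exclude a stationary chain on this segment that avoids $\overline{\mathbf w}$.

For such a chain, apply Lemma 3.1 to $U=1/d$. Here $\Gamma=2$. So $\widehat U$ has bounded increments, whose conditional mean is positive when $\widehat U>L$, for a large $L$. Lemma 2.1 and stationarity give $P(\widehat U_0>L)>0$. By convexity,

$$(\widehat U_1-L)_+-(\widehat U_0-L)_+\ge\mathbf 1_{\{\widehat U_0>L\}}\Delta\widehat U_0.$$

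The left side has mean zero and the right side has positive mean, a contradiction. *Q.E.D.*

## 7 Conclusions

When the critical temperature of ISM changes sign at random, symmetry breaking near $\overline{\mathbf w}$ is governed by an SLE with $\kappa=6p/(1-p)$. For a fair coin and distinct initial normalized weights, the final division of the units converges in law to a cut of the initial weight range at a $\mathrm{Beta}(1/3,1/3)$ point. The reversals alone can sustain intermittency precisely when $p\ge p_*(N)$.

One case of the final split remains open. For $1/2<p<3/5$ and $N\ge13$, we have the limiting probability of intermittency, but we have not determined whether bursts break up a minority of two or more units. All our results concern the renormalization step alone. Whether temperature reversals improve the search of a full SONN is a separate question.
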